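# A Note on the Adaptivity Gap of Budgeted Entropy Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a budget, a modified greedy algorithm selects discrete random variables whose joint entropy is within a constant factor of the maximum. This selection is fixed before any value is seen. We determine how much more entropy a policy can collect if it sees each value before its next choice.

Suppose that every variable has at most $q$ values, with $q$ fixed, that there are at most $d$ distinct costs, and that the budget is at most $\beta$ times the smallest cost. For fixed $d$ and $\beta\to\infty$, the worst ratio between the best policy and the best set is $(1+o(1))\,\beta\log q/\log^{(2d)}\beta$, where $\log^{(i)}$ is the $i$-fold iterated logarithm. For $k$ binary observations of unit cost this is $k/\log\log k$, which exceeds the $k/\log k$ of binary search. With unrestricted costs the ratio is $\Theta(\beta)$, and in terms of the number $n$ of variables it is $\Theta(\sqrt{n/\log n})$. The modified greedy algorithm attains these bounds, including the leading constant of the first. If no variable costs more than half the budget, letting the greedy rule see the values removes exactly one of the $2d$ logarithms.

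## 1 Introduction

When only some of the random variables in a set $\mathcal V$ can be observed, a natural goal is to leave as little uncertainty as possible about the rest. Observing $\mathcal A\subseteq\mathcal V$ lowers the entropy of $\mathcal V$ on average by the joint entropy [2]

$$H(\mathcal A)=-\sum_{\mathbf a}P(\mathbf a)\log P(\mathbf a).$$

For discrete variables this function is nondecreasing and submodular. Hence the rule

$$X_i:=\operatorname*{argmax}_X H(X\mid X_1,\dots,X_{i-1}) \tag{1.1}$$

comes within a factor $1-1/e$ of the best set of the same size [10]. Krause and Guestrin [8] treat variables with costs and a budget $B$. Building on Khuller et al. [7], they obtain a constant factor for a modified greedy algorithm and, like Sviridenko [11], the factor $1-1/e$ by partial enumeration. An absolute error $\varepsilon$ in the conditional entropies weakens their guarantees by $2B\varepsilon/c_{min}$, where $c_{min}$ is the smallest cost.

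The conditional entropy in (1.1) is an average over the values of the earlier variables. The rule never looks at these values, and neither does the optimum with which it is compared. How much of the entropy that the budget could buy is lost in this way, and does the loss change when unit costs are replaced by general ones? The worst ratio between the best sequential policy and the best fixed set is called the *adaptivity gap*.

For submodular objectives of independent random items, adaptivity gaps are constant [1, 5]. For Gaussian processes with uncertain parameters, the advantage of sequential designs can be bounded using the entropy of the parameters [9]. For dependent binary variables, the standard example is binary search (see, e.g., [4]). Here $k$ sequential threshold queries yield $k$ bits, whereas $k$ fixed ones yield at most $\log(k+1)$. Cuong et al. [3] show that (1.1) has no constant guarantee against the best policy even when it uses the observed values. The effect of costs on adaptivity gaps has been studied for Boolean function evaluation [6]. We know of no earlier tight bound for entropy.

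In this note we show that binary search is not the worst case. Let the variables have at most $q$ values, with $q$ fixed, and let $B/c_{min}\le\beta$. With a fixed number $d$ of distinct costs, the adaptivity gap is

$$(1+o(1))\,\frac{\beta\log q}{\log^{(2d)}\beta}\qquad(\beta\to\infty).$$

The denominator is $\log\log\beta$ for unit costs, and every further cost level adds two logarithms. With unrestricted costs the gap is $\Theta(\beta)$. The upper bound holds for the modified greedy algorithm itself, with the error term of [8]. Thus, for fixed $d$, solving the set problem exactly would not even improve the leading constant of the guarantee.

We also show that the gap for $n$ variables is $\Theta(\sqrt{n/\log n})$, for unit and for arbitrary costs. Finally, we sharpen the result of [3]. If no cost exceeds $B/2$, the exact greedy rule with observed values has worst-case ratio $(1+o(1))\,\beta\log q/(2\log^{(2d-1)}\beta)$ for fixed $d$.

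## 2 Budgeted entropy maximization by sets and by policies

Let $\mathcal V$ be a finite set of random variables with an arbitrary joint distribution, each taking at most $q\ge2$ values. Each $X\in\mathcal V$ has a cost $0<c(X)\le B$, and costs add over sets. The smallest and largest costs are $c_{min}$ and $c_{max}$.

A *policy* $\pi$ is a decision tree. Each inner node is labelled by a variable and has one child for each of its values. The variables on any root-to-leaf path are distinct and have total cost at most $B$. Let $T_\pi$ be the random leaf that is reached. The policy lowers the entropy of $\mathcal V$ on average by

$$H(\pi):=H(T_\pi)=H(\mathcal V)-H(\mathcal V\mid T_\pi).$$

We compare the two values

$$OPT=\max_{c(\mathcal A)\le B}H(\mathcal A),\qquad SEQ=\max_\pi H(\pi).$$

An instance has *type* $(\beta,d)$ if $B/c_{min}\le\beta$ and there are at most $d$ distinct costs. Let $\operatorname{gap}(\beta,d)$ be the supremum of $SEQ/OPT$ over such instances with $OPT>0$.

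Logarithms are binary, and $\log^{(i)}$ is the $i$-fold iterate of $x\mapsto\max\{1,\log x\}$. A quantity is *large* if it exceeds a suitable constant depending only on $q$. Constants in asymptotic notation also depend only on $q$. In proofs we scale the costs so that $B=1$, unless a budget is specified.

We use two elementary estimates. For a discrete variable $X$, let $p(X)=1-\max_xP(X=x)$. Then $H(X)\ge\log\frac1{1-p(X)}\ge p(X)$ and $H(X)\ge p(X)\log\frac1{p(X)}$. Therefore

$$p(X)\le H(X),\qquad\text{and}\qquad p(X)\le\frac{H(X)}{\log(1/\eta)}\quad\text{if }H(X)\le\eta<1. \tag{2.1}$$

Conversely, suppose that $X$ has at most $q$ values and differs from some fixed value with probability at most $r\le1$. Fano's inequality [2] and $1+\ln y\le y$ give, for every $t>0$,

$$H(X)\le r\log\frac{eq}{r}\le r\log\frac qt+t\log e. \tag{2.2}$$

## 3 A guarantee against sequential policies

Algorithm 1 is the modified greedy algorithm of [7, 8]. As in [8], the loop uses estimates $\hat H$ that are within $\varepsilon\ge0$ of the true conditional entropies, while the first and last steps use exact values.

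> **Algorithm 1** (modified greedy algorithm).
>
> 1. Let $\mathcal A_1$ consist of one variable of maximum entropy. Set $\mathcal A_2:=\emptyset$ and $\mathcal W:=\mathcal V$.
> 2. While $\mathcal W\neq\emptyset$, remove from $\mathcal W$ a variable $X$ maximizing $\hat H(X\mid\mathcal A_2)/c(X)$, and add it to $\mathcal A_2$ if $c(\mathcal A_2)+c(X)\le B$.
> 3. Return the set $\mathcal A\in\{\mathcal A_1,\mathcal A_2\}$ of larger entropy.

**Theorem 1.** *On every instance of type $(\beta,d)$, Algorithm 1 achieves*

$$H(\mathcal A)\ge\frac{SEQ}{\Gamma}-\frac{2B\varepsilon}{c_{min}}$$

*with $\Gamma=6\beta\log q$. If $L=\log^{(2d)}\beta$ is large, the same holds with*

$$\Gamma=\frac{\beta\log q}{L-3\log L}.$$

The proof rests on two lemmas. The first, a form of the usual greedy density argument, contains all that we use about the algorithm. Call a pair $(\mathcal G,V)$, with $\mathcal G\subseteq\mathcal V$ and $V\ge0$, a *certificate* if

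$$H(\mathcal G)\le V\qquad\text{and}\qquad H(X\mid\mathcal G)\le2Vc(X)\quad\text{for all }X\in\mathcal V. \tag{3.1}$$

**Lemma 2** (in the manner of [7, 8]). *There is a certificate with $V=H(\mathcal A)+2\varepsilon/c_{min}$.*

*Proof.* If the loop accepts every variable, take $\mathcal G=\mathcal V$. Otherwise let $X_1,X_2,\dots$ be the order of removal and let $X_{l+1}$ be the first rejected variable. Put $\mathcal G_i=\{X_1,\dots,X_i\}$ and $\mathcal G=\mathcal G_l$. Then $H(\mathcal G)\le H(\mathcal A_2)\le V$.

Any $X\notin\mathcal G$ was a candidate in each round $i\le l+1$. By submodularity and the greedy choice,

$$\frac{H(X\mid\mathcal G)-\varepsilon}{c(X)}\le\frac{H(X_i\mid\mathcal G_{i-1})+\varepsilon}{c(X_i)}.$$

Average these inequalities with the weights $c(X_i)$, whose sum exceeds $1$. This bounds the left side by $H(\mathcal G_{l+1})+(l+1)\varepsilon$. We have $H(\mathcal G_{l+1})\le H(\mathcal A_2)+H(\mathcal A_1)\le2H(\mathcal A)$ and $l+1\le2/c_{min}$. Hence

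$$H(X\mid\mathcal G)/c(X)\le2H(\mathcal A)+3\varepsilon/c_{min}\le2V.\qquad\square$$

Now fix any certificate $(\mathcal G,V)$ and any policy $\pi$. We assume $V>0$, since otherwise all variables are constant.

Form a forest with one copy of the tree $\pi$ for each value $g$ of $\mathcal G$. Identify a node $u$ of that copy with the event that $\mathcal G=g$ and $\pi$ visits the node. Delete nodes of probability zero. For an inner node $u$ with variable $X_u$, write

$$c_u=c(X_u),\qquad w_u=P(u)\,H(X_u\mid u),$$

where the entropy is that of the distribution conditioned on the event $u$. Sums over $u$ range over inner nodes. By the chain rule,

$$H(\pi)\le H(\mathcal G)+H(T_\pi\mid\mathcal G)\le V+\sum_uw_u. \tag{3.2}$$

The nodes labelled by a given variable $X$ are disjoint events, and each fixes the value of $\mathcal G$. Further conditioning does not increase entropy, so

$$\sum_{u:\,X_u=X}w_u\le H(X\mid\mathcal G)\le2Vc(X). \tag{3.3}$$

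In particular $w_u\le2Vc_u$, and the $w_u$ sum to at most $2V$ along any root-to-leaf path.

Comparing a decision tree with its paths is a familiar device in stochastic probing [5]. We need a small family of paths that the policy rarely leaves. A *core* of *width* $M$ is a union of $M$ root-to-leaf paths of the forest. Its *escape probability* $\phi$ is the probability that the leaf reached lies outside it. Cost is incurred outside the core only in the event of an escape, so

$$\sum_{u\in\text{core}}w_u\le2VM,\qquad\sum_{u\notin\text{core}}P(u)c_u\le\phi. \tag{3.4}$$

Since $w_u\le P(u)c_u\log q/c_{min}$, it follows that

$$H(\pi)\le V+2VM+\frac{\phi\log q}{c_{min}}. \tag{3.5}$$

**Lemma 3.**

*(a) There is a core of width $1$ with $\phi\le3V$. Consequently $H(\pi)\le6V\log q/c_{min}$.*

*(b) Let $N\ge1$ be an integer, and let $0\le K<K'$ with $K'\ge16$. If no reciprocal cost $1/c(X)$ lies in the open interval $(K,K')$, then there is a core of width at most $Nq^K$ with*

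$$\phi\le\frac{H(\mathcal G)}{\log(N+1)}+\frac{9VNq^K}{\log K'}.$$

*Proof.* (a) Start at a most likely root and always move to a most likely child. By (2.1), the root is missed with probability at most $H(\mathcal G)$, and the path is left at $u$ with probability at most $w_u$. So $\phi\le3V$, and (3.5) gives the second claim.

(b) Call a node *expensive* if $1/c_u\le K$, and *cheap* otherwise. Cheap nodes have $c_u\le1/K'$. Keep the $N$ most likely roots, or all roots if there are fewer. At an expensive node keep all children, and at a cheap node keep one most likely child. A path has at most $K$ expensive nodes, so the width is at most $Nq^K$.

Each discarded root has probability at most $1/(N+1)$. Together they therefore have probability at most $H(\mathcal G)/\log(N+1)$.

Every other escape occurs at a cheap node of the core. Fix one path of the core and divide its cheap nodes into two groups.

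The first group consists of the nodes with $P(u)\le V/\sqrt{K'}$. An escape at any of them requires a visit to the first of them. This has probability at most $V/\sqrt{K'}\le V/\log K'$.

Each node of the second group satisfies

$$H(X_u\mid u)=\frac{w_u}{P(u)}\le\frac{2V/K'}{V/\sqrt{K'}}\le(K')^{-1/4}.$$

By (2.1), an escape at $u$ has probability at most $4w_u/\log K'$. These terms sum to at most $8V/\log K'$ along the path.

Each path thus accounts for at most $9V/\log K'$. Summing over the paths proves the claim. $\square$

*Proof of Theorem 1.* Take the certificate of Lemma 2 and an optimal policy $\pi$. We must show $H(\pi)\le\Gamma V$. For $\Gamma=6\beta\log q$ this is Lemma 3(a).

Let $L$ be large. If $1/c_{min}<\sqrt\beta$, then Lemma 3(a) gives $H(\pi)\le6V\sqrt\beta\log q$, which suffices because $L\le\log\log\beta$. So assume $1/c_{min}\ge\sqrt\beta$.

Define $b_0=L$ and $b_{j+1}=2^{2^{b_j}}$, so that $b_d=\beta$. Put

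$$N=\lfloor2^{L-1}/L^2\rfloor,\qquad K_0=0,\qquad\log K_{j+1}=L^2Nq^{K_j}.$$

The $K_j$ increase, and $K_1\ge16$. We claim that $K_j\le\sqrt{b_j}$ for $j\ge1$. For $j=1$ we have $\log K_1\le2^{L-1}=\frac12\log b_1$. If the claim holds for some $j\ge1$, then, since $b_j\ge2^{2^L}$ and $L$ is large,

$$\log K_{j+1}\le\tfrac12\,2^{L+\sqrt{b_j}\log q}\le\tfrac12\,2^{b_j}=\tfrac12\log b_{j+1}.$$

Hence $K_d\le\sqrt\beta\le1/c_{min}$. The number $1/c_{min}$ therefore lies in none of the $d$ disjoint intervals $(K_j,K_{j+1})$, $0\le j<d$. There are at most $d-1$ other costs, so one of these intervals contains no reciprocal cost.

Apply Lemma 3(b) to that interval. The core has width at most $Nq^{K_j}\le\log K_{j+1}\le\log\beta$, and

$$\phi\le\frac{V}{L-1-2\log L}+\frac{9V}{L^2}.$$

For large $L$ we have $1+2\log\beta\le\beta/L^2$, so (3.5) yields

$$H(\pi)\le V\beta\log q\left(\frac1{L-1-2\log L}+\frac{10}{L^2}\right)\le\frac{V\beta\log q}{L-3\log L}.\qquad\square$$

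## 4 A matching lower bound

We first describe the idea for $k$ observations of unit cost. Hide about $k$ random digits in one of about $k\log k$ equally likely cells. A variable that vanishes outside one cell has entropy $O(1/k)$, so any $k$ such variables are worth only $O(1)$ bits. Now add a hint of slightly more than $\log\log k$ bits, which narrows the choice to $o(k)$ cells. A policy reads the hint, tests the remaining cells one by one, and still has almost its whole budget for the digits.

With a second, higher cost, the hint can itself be hidden in the same manner. Each cost level thus shortens the exposed hint by two logarithms.

**Theorem 4.** *Let $L$ be large, let $\beta\ge L^2$, and suppose that $\log^{(2d)}\beta\le L$. Then there is an instance of type $(\beta,d)$ with*

$$OPT\le L+\log L+4\qquad\text{and}\qquad SEQ\ge(1-15/L)\,\beta\log q.$$

*Proof.* We may assume that $d$ is the least positive integer with $\log^{(2d)}\beta\le L$. Put $b_0=L$ and $b_j=\log^{(2d-2j)}\beta$ for $1\le j\le d$. Then $L<b_1\le2^{2^L}$, and $b_{j+1}=2^{2^{b_j}}$ for $1\le j<d$. In particular $\sum_j1/b_j\le3/L$. Define

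$$k_j=b_{j-1}b_j\quad(1\le j<d),\qquad k_d=\beta,\qquad s_j=\lceil k_j/b_{j-1}\rceil\quad(1\le j\le d),$$

$$m_j=\lceil b_j+\log b_j+1\rceil\quad(0\le j<d),\qquad m_d=\lfloor(1-14/L)\beta\rfloor.$$

These satisfy $L^2\le k_j\le\min\{\beta,b_j^2\}$ and $s_j\le2k_j/b_{j-1}$, and $m_j\le2b_j$ for $j<d$.

*The instance.* Take independent $D_0,U_1,D_1,\dots,U_d,D_d$ as follows. The index $U_j$ is uniform on $\{1,\dots,s_j\}$. For $j<d$, the string $D_j$ consists of $m_j$ independent fair bits. The string $D_d$ consists of $m_d$ independent uniform digits from $\{0,\dots,q-1\}$. The *cell* of stage $j$ is

$$Z_j=(D_0,U_1,D_1,\dots,D_{j-1},U_j).$$

The observable variables are:

- the bits of $D_0$, each of cost $1/k_1$;
- for each stage $1\le j\le d$ and each value $z$ of $Z_j$, the indicator $\mathbf 1[Z_j=z]$ and the products $\mathbf 1[Z_j=z]\cdot D_{j,i}$ for $1\le i\le m_j$, each of cost $1/k_j$.

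With $B=1$, this instance has type $(\beta,d)$.

*Sets.* The cell $Z_j$ is uniformly distributed, and its number of values is at least

$$2^{m_{j-1}}s_j\ge2k_j2^{b_{j-1}}\ge2k_j\log b_j\ge k_j\log k_j.$$

A variable $X$ of stage $j$ vanishes outside one cell. By (2.2),

$$H(X)\le\frac{\log(eq\,k_j\log k_j)}{k_j\log k_j}\le\frac2{k_j}=2c(X). \tag{4.1}$$

By subadditivity, every feasible set has entropy at most $m_0+2\le L+\log L+4$.

*A policy.* Read $D_0$. In stage $j$, all components of $Z_j$ except $U_j$ are known. Test the $s_j$ compatible indicators to find $Z_j$, and then read $D_j$ from the variables of that cell. The cost incurred before reading $D_d$ is at most

$$\frac{m_0}{k_1}+\sum_{j=1}^d\frac{s_j}{k_j}+\sum_{j=1}^{d-1}\frac{m_j}{k_j}\le\frac2L+\frac6L+\frac6L=\frac{14}L. \tag{4.2}$$

So all of $D_d$ can be read, and $SEQ\ge m_d\log q\ge(1-15/L)\beta\log q$. $\square$

The variables above are conditionally independent given $Z_d$, so the instance is a naive Bayes model with a hidden class. For $d=1$, $\beta=k$ and $L=\log\log k$, it has only $O(k^2\log k)$ variables.

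**Corollary 5.** *Let $L=\log^{(2d)}\beta$. Then $\operatorname{gap}(\beta,d)=\Theta(\beta/L)$, uniformly in $\beta\ge1$ and $d\ge1$. If $L$ is large, then*

$$\frac{\beta\log q}{L+2\log L}\le\operatorname{gap}(\beta,d)\le\frac{\beta\log q}{L-3\log L}.$$

*Without a restriction on the number of distinct costs, the gap is $\Theta(\beta)$.*

*Proof.* The upper bounds follow from Theorem 1 with $\varepsilon=0$. The displayed lower bound follows from Theorem 4 once $L$ is at least some constant $L_0$.

If $L<L_0$ and $\beta\ge L_0^2$, Theorem 4 with $L_0$ in place of $L$ gives a gap of $\Omega(\beta)$. If $\beta<L_0^2$, it is enough that the gap is at least $1$. The last claim follows because $L=1$ for all sufficiently large $d$. $\square$

## 5 A guarantee in terms of the number of variables

The ratio $B/c_{min}$ can be arbitrarily large even when there are few variables. The certificate also gives an approximation factor that does not involve the costs.

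**Theorem 6.** *On every instance with $n\ge2$ variables and arbitrary costs, Algorithm 1 achieves*

$$H(\mathcal A)\ge\Omega\Big(\sqrt{\tfrac{\log n}{n}}\Big)\,SEQ-\frac{2B\varepsilon}{c_{min}}.$$

*There are instances with at most $n$ binary variables and unit costs for which $SEQ/OPT=\Omega(\sqrt{n/\log n})$.*

*Proof.* Let $\lambda=\sqrt{n/\log n}$. Take the certificate of Lemma 2 and the forest of an optimal policy. By (3.2), it suffices to prove $\sum_uw_u=O(\lambda V)$. By (3.3) this sum is at most $2Vn$, so we may assume that $n$ is large.

Call a root *rare* if its probability is below $n^{-1/8}$. If $V\ge\log n$, call every root rare. In both cases the rare roots have total probability at most $8V/\log n$.

Consider the trees with rare roots. A path has at most $\lambda\log n$ nodes with $c_u\ge1/(\lambda\log n)$, so such nodes contribute at most $8\lambda V\log q$. By (3.3), the other nodes of these trees contribute at most $2Vn/(\lambda\log n)=2\lambda V$.

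For the other trees we may assume $V<\log n$. Take the core of Lemma 3(a). By (3.4), its nodes contribute at most $2V$, and the nodes outside it with $\lambda c_u\ge1$ contribute at most $3\lambda V\log q$. Let $\mathcal R_X$ be the set of nodes labelled $X$ that have not yet been counted.

Fix $X$ with $t=\lambda c(X)<1$. For a root $g$ that is not rare,

$$H(X\mid\mathcal G=g)\le\frac{H(X\mid\mathcal G)}{P(g)}\le\frac{2n^{1/8}\log n}{\lambda}\le n^{-1/4}.$$

Let $x_g$ be a most likely value of $X$ given $\mathcal G=g$. For $u\in\mathcal R_X$ in the tree of $g$, put $r_u=P(X\ne x_g\mid u)$. The nodes of $\mathcal R_X$ are disjoint events, so (2.1), applied given each $g$, yields

$$\sum_{u\in\mathcal R_X}P(u)r_u\le\frac{4H(X\mid\mathcal G)}{\log n}\le\frac{8Vt}{\lambda\log n}.$$

By (2.2),

$$\sum_{u\in\mathcal R_X}w_u\le\frac{8V}{\lambda\log n}\,t\log\frac qt+\lambda\log e\sum_{u\in\mathcal R_X}P(u)c_u.$$

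Sum over the at most $n$ variables, using $t\log(q/t)\le1+\log q$ and (3.4). The result is at most $8\lambda V(1+\log q)+3\lambda V\log e$. This proves the guarantee.

For the lower bound, take the largest $m$ with $m+m4^m\le n$, where again we may assume that $n$ is large. Let $Z$ consist of $m$ observable fair bits, and let $D$ consist of $k=m2^m$ further fair bits, all independent. The other observable variables are $\mathbf 1[Z=z]\cdot D_i$ for all $z$ and $i$. Each of them has conditional entropy $2^{-m}$ given $Z$.

With unit costs and budget $m+k$, we get $SEQ\ge k$ and $OPT\le m+(m+k)2^{-m}\le3m$. The ratio is at least $2^m/3=\Omega(\sqrt{n/\log n})$. $\square$

## 6 The greedy rule with observed values

The *sequential greedy policy* $\sigma$ conditions on the values that it has seen. At a node $v$, it chooses an unobserved variable maximizing $H(X\mid v)/c(X)$ among those that fit the remaining budget. It stops when there is none. In this section all entropies are evaluated exactly. For unit costs, $\sigma$ is the maximum entropy criterion studied in [3].

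**Theorem 7.** *Let $L'=\log^{(2d-1)}\beta$. Over instances of type $(\beta,d)$ with $c_{max}\le B/2$ and $SEQ>0$,*

$$\sup\frac{SEQ}{H(\sigma)}=(1+o(1))\,\frac{\beta\log q}{2L'}\qquad\text{as }L'\to\infty.$$

The proof uses a variant of Theorem 1 in which nothing is revealed in advance.

**Lemma 8.** *Consider an instance of type $(\beta,d)$ with $B=1$ and $c_{max}\le1/2$. If $H(X)\le Wc(X)$ for all $X$, then*

$$SEQ\le\Gamma'(1-c_{max})W,$$

*where $\Gamma'=(1+o(1))\,\beta\log q/(2L')$ depends only on $\beta$, $d$ and $q$.*

*Proof.* We may assume $W>0$ and $L'$ large. Let $\pi$ be an optimal policy. Put $b_1=2^{L'}$ and $b_{j+1}=2^{2^{b_j}}$, so that $b_d=\beta$. Let $K_1=b_1/L'^2$.

*Case 1: $1/c_{max}>K_1$.* Here $1-c_{max}=1-o(1)$. If $W\ge2L'$, the trivial bound $SEQ\le\beta\log q$ suffices. Otherwise every variable has entropy at most $\eta=2L'/K_1$, and $\log(1/\eta)=(1-o(1))L'$.

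Follow the path of $\pi$ on which each variable takes its unconditionally most likely value. Let $Y_1,\dots,Y_r$ be the variables on this path, and put $x_i=c(Y_1)+\dots+c(Y_i)$.

The values of the $Y_i$ determine whether and where the path is left. It is left at $Y_i$ with probability at most $p(Y_i)$, and then at most $(1-x_i)\beta$ further observations follow. By (2.1),

$$H(\pi)\le H(Y_1,\dots,Y_r)+\sum_ip(Y_i)(1-x_i)\beta\log q\le W+\frac{W\beta\log q}{\log(1/\eta)}\sum_ic(Y_i)(1-x_i).$$

The last sum is at most $\int_0^1(1-x)\,dx=\frac12$. Since $\beta/L'\to\infty$, this proves the claim.

*Case 2: $1/c_{max}\le K_1$.* As $1-c_{max}\ge\frac12$, it suffices to show $H(\pi)=O(W\beta/L'^2)$.

Define $\log K_{j+1}=L'^2q^{K_j}$ for $j\ge1$. Then $K_j\le b_j/L'^2$ for all $j$. Indeed, this bound for $j$ gives $\log K_{j+1}\le\frac12 2^{b_j}$, and hence $K_{j+1}\le\sqrt{b_{j+1}}\le b_{j+1}/L'^2$.

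The pair $(\emptyset,W)$ is a certificate. If $1/c_{min}\le K_d$, Lemma 3(a) gives the required bound.

Otherwise $c_{max}$ and $c_{min}$ are distinct, and their reciprocals lie in none of the $d-1$ intervals $(K_j,K_{j+1})$, $1\le j<d$. So one of these intervals contains no reciprocal cost. Lemma 3(b) with $N=1$ gives a core of width at most $\log\beta$ with $\phi\le9W/L'^2$. Now (3.5) and $L'\le\log\beta$ complete the proof. $\square$

*Proof of Theorem 7.* We begin with the upper bound. For $0\le x<1-c_{max}$, stop $\sigma$ just before the observation that would take its spending above $x$, or at its leaf if there is no such observation. Let $S_x$ be the random node reached.

At $S_x$ every unobserved variable is affordable. Let $W_x$ be the ratio of conditional entropy to cost for the variable chosen there, or $0$ at a leaf. Then the distribution conditioned on this node satisfies the hypothesis of Lemma 8 with $W=W_x$. Since $S_x$ is a function of $T_\sigma$, an optimal policy $\pi$ satisfies

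$$H(\pi)\le H(S_x)+H(T_\pi\mid S_x)\le H(\sigma)+\Gamma'(1-c_{max})\,\mathbb E[W_x].$$

A visited node $v$ with variable $X_v$ equals $S_x$ on an interval of length at most $c(X_v)$. Thus $\int W_x\,dx$ is at most the sum of $H(X_v\mid v)$ over the visited nodes. By the chain rule, this sum has expectation $H(\sigma)$. Averaging over $x$ gives $SEQ\le(1+\Gamma')H(\sigma)$.

For the lower bound, take the instance of Theorem 4 with $L=\log L'$, but set $m_0=0$ and $s_1=\lceil k_1\rceil$. Note that $\log k_1=(1+o(1))L'$. By (2.2), the variables of stage $1$ have $H(X)/c(X)\le\log(eqk_1)$. Those of later stages still satisfy (4.1).

We now use the standard device of offering the greedy rule slightly better decoys. Put $W=\log(eqk_1)+1$. Add $\lceil\beta\rceil$ biased bits, independent of each other and of everything else, each of cost $1/\beta$ and entropy $W/\beta\le1$. The instance still has type $(\beta,d)$, and all costs are at most $1/L^2\le1/2$.

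The decoys have the smallest cost and a strictly larger ratio than all other variables. Observing them does not change the distribution of anything else. Hence $\sigma$ observes only decoys, and

$$H(\sigma)\le W=(1+o(1))L'.$$

Compare this with the policy of Theorem 4, modified to end the first search as soon as $U_1$ is found and to halt when its next observation does not fit. The first search costs $U_1/k_1$. By (4.2), the remaining steps before $D_d$ cost at most $14/L$. So the policy reads at least $(1-U_1/k_1-15/L)\beta$ digits of $D_d$.

By the chain rule, each digit read contributes $\log q$. Since $\mathbb E[U_1]/k_1=\frac12+o(1)$, we obtain $SEQ\ge(\frac12-o(1))\,\beta\log q$. $\square$

## 7 Conclusions

For variables with a bounded number of values, we determined the adaptivity gap of budgeted entropy maximization, both in terms of $B/c_{min}$ and in terms of the number of variables. Unit costs and general costs admit the same factor $1-1/e$ for choosing a set, yet their gaps in terms of $B/c_{min}$ differ, and each additional cost level changes the order of growth.

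For a fixed number of cost levels, the modified greedy algorithm has asymptotically the best worst-case guarantee that any fixed selection can have against sequential policies. Iterated logarithms grow very slowly, so the differences between cost levels are asymptotic in nature. The leading constant for unrestricted costs remains open.
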